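# Distributed Adaptive Pinning of Mismatched Networks: Convergence Threshold and Worst-Case Number of Communication Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributed adaptive law of Manaffam, Seyedi, Vosoughi and Javidi, in which constant parameter mismatches are estimated over a communication graph that may differ from the plant graph. We assume connected undirected graphs, a symmetric positive definite inner coupling, and a bounded reference. We find the sharp threshold $\nu$ on the one-sided Lipschitz constant of the nodes below which global convergence is guaranteed. It can be much smaller than the plant eigenvalue $\mu$ claimed for this law. Above $\nu$, one fixed three-dimensional regressor makes the estimates diverge from an open set of initial conditions. When the plant, its proportional feedback and its pinned nodes are given, achieving $\nu=\mu$ on $N$ nodes takes $N^2/4+O(N^{3/2}\log N)$ communication links in the worst case. The lower bound allows any communication topology and any positive weights. Finally, with $p<N$ uniformly pinned nodes, the plant coupling strengths for which convergence is guaranteed span a ratio of at most $(\sqrt N+\sqrt p)^2/(\sqrt N-\sqrt p)^2$.

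***Index terms:*** Synchronization, adaptive control, pinning control, parameter mismatch, communication topology, graph sparsification.

## I. Introduction

Synchronization of identical systems is commonly decided by Laplacian eigenvalues [2], and under suitable conditions a single pinned node steers a whole network to a reference [3]. For systems with unknown parameter mismatches, Manaffam *et al.* [1] added an adaptive estimator to each node. In their distributed scheme, only a few nodes know the reference, and the estimators exchange states over a second graph. Theorem 3 of [1] asserts convergence under an eigenvalue condition on the plant, for *every* connected communication graph. The last step of its proof takes the product of two positive definite matrices to have a positive quadratic form, which is false in general. This leaves open which communication graphs work, and how sparse they can be.

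When the two graphs coincide, the usual gradient design applies [4]. Distinct graphs have been studied for linear agents under multiplex proportional-integral control [5]. Closest to our criterion is the work of Andreasson *et al.* on linear HVDC networks. They use a symmetrized product of Laplacians in a sufficient condition, and satisfy it by copying the plant graph [6, Theorem 7 and Corollary 8]. For a single adaptive loop, the connection between loss of positive realness and instability is classical [7]. We know of no converse theorem for the scheme of [1].

Sparsification theory suggests that few links might suffice. Every Laplacian has a spectral approximation with $O(N)$ links [8], and exact linear constraints can be imposed on such approximations [9], [10]. Babecki, Steinerberger and Thomas [11] study subgraphs that preserve the lowest eigenpairs, and predict their size by counting equations.

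In this paper, we first determine the global convergence threshold of the scheme of [1]. For equal adaptation gains, the eigenvalue condition remains sufficient locally, so the failure cannot be seen near the synchronized state with correct estimates. Next, we show that making the eigenvalue condition globally valid takes, in the worst case, asymptotically half of all possible links. We then show that stronger plant coupling can destroy convergence. Finally, we evaluate the criterion on the graphs used in [1].

## II. Preliminaries

### A. Notations and Background

The all-ones vector is $\mathbf 1$, the coordinate vectors are $\delta_i$, and $b_{ij}=\delta_i-\delta_j$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm. Graphs are undirected, with $N\ge2$ nodes and positive link weights.

**Definition 1.** A *pinned Laplacian* is the Laplacian of a connected graph plus a nonzero, nonnegative diagonal matrix. The nodes at which that diagonal is positive are *pinned*.

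A pinned Laplacian is positive definite, and its smallest eigenvalue is simple, with a positive eigenvector [12].

We need two lemmas. The first is a constrained sparsification statement of the kind found in [9, Theorem 1.2] and [10, Theorem 3.1]. We claim no novelty for it, but include a proof because the coefficient one in front of $\kappa$ matters here.

**Lemma 1.** Let $Y_1,\dots,Y_J$ be nonzero positive semidefinite $r\times r$ matrices with $\sum_jY_j\preceq I$. Let $\mathcal W\subseteq\mathbb R^J$ be a subspace of codimension at most $\kappa$, and let $0<\varepsilon\le1$. There is a vector $w\ge0$ with $w-\mathbf 1\in\mathcal W$ such that
$$\Big\|\sum_j(w_j-1)Y_j\Big\|\le\varepsilon,\qquad |\operatorname{supp}w|\le\kappa+1+\frac{8r\ln(2r)\ln(2J)}{\varepsilon^2}.$$

*Proof:* See Appendix A.

**Lemma 2.** Let $P$ be a pinned Laplacian with link weights $a_{ij}$, and let $d\ge1$ be an integer. There are a set $\mathcal E_0$ of at most $2Nd$ links and an orthogonal projection $\Pi$ with $\operatorname{rank}(I-\Pi)\le4N/d$ such that the vectors $h_{ij}=a_{ij}\Pi P^{-1}b_{ij}$ satisfy
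$$\sum_{\{i,j\}\notin\mathcal E_0}h_{ij}h_{ij}^T\preceq\frac8d I.$$

*Proof:* See Appendix B.

### B. Systems Model

The network and controller of [1] are
$$
\begin{aligned}
\dot x_i&=f(x_i)+G(x_i)\gamma_i-\sum_jl_{ij}Hx_j+u_i,\\
u_i&=-z_iH(x_i-s)-G(x_i)\hat\gamma_i,\\
\dot{\hat\gamma}_i&=k_iG(x_i)^T\Big(\sum_jc_{ij}x_j+z_i'(x_i-s)\Big).
\end{aligned}\tag{1}
$$
Here $x_i\in\mathbb R^n$, the mismatches $\gamma_i\in\mathbb R^m$ are constant, $k_i>0$, and $\dot s=f(s)$. The Laplacians of the plant and communication graphs are $L=[l_{ij}]$ and $C=[c_{ij}]$. The optional proportional layer $B$ of [1] enters only through $L+B$, so we absorb it into $L$. With $Z=\operatorname{diag}(z_i)$ and $Z'=\operatorname{diag}(z_i')$, put
$$P=L+Z,\qquad M=[m_{ij}]=C+Z'.$$

**Assumption 1.** Both $P$ and $M$ are pinned Laplacians.

**Assumption 2.** We have $H=H^T\succ0$, and for some $\alpha\ge0$,
$$(x-y)^T(f(x)-f(y))\le\alpha\,(x-y)^TH(x-y)\quad\text{for all }x,y.$$

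**Assumption 3.** The maps $f$ and $G$ are locally Lipschitz on $\mathbb R^n$, and $s$ is bounded on $[0,\infty)$.

Let $\mu=\lambda_{\min}(P)$. In this notation, the hypothesis of [1, Theorem 3] is $\alpha<\mu$.

### C. Problems Statements

**Problem 1.** Given $P$ and $M$, for which $\alpha$ does (1) give $x_i-s\to0$ for all node dynamics satisfying Assumptions 2 and 3, all gains $k_i$, and all initial conditions?

Call $M$ *admissible* for $P$ if it is a pinned Laplacian whose pinned nodes are among those of $P$. Its links need not be plant links.

**Problem 2.** Given $P$, how few links can an admissible $M$ have if this guarantee is to hold for every $\alpha<\mu$?

## III. Analytical Results

### A. The Convergence Threshold

#### 1) Error development

Let $e_i=x_i-s$ and $\theta_i=\gamma_i-\hat\gamma_i$. Then (1) becomes
$$
\begin{aligned}
\dot e_i&=f(x_i)-f(s)-\sum_jP_{ij}He_j+G(x_i)\theta_i,\\
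\dot\theta_i&=-k_iG(x_i)^T\sum_jm_{ij}e_j.
\end{aligned}\tag{2}
$$
Define
$$\nu=\nu(P,M)=\min_{x\in\mathbb R^N\setminus\{0\}}\frac{x^TMPx}{x^TMx}.\tag{3}$$
Inserting the lowest eigenvector of $P$ shows that $\nu\le\mu$. Equality holds when $M=P$.

#### 2) Results and discussion

Consider the test system with $n=3$, $m=1$, $H=I$, $s\equiv0$, and
$$f(x)=\alpha x,\qquad G(x)=\begin{bmatrix}(1-x_1^2-x_2^2)x_1-x_2\\(1-x_1^2-x_2^2)x_2+x_1\\-\sin x_3\end{bmatrix}.\tag{4}$$
Its regressor combines a Stuart–Landau oscillator with an overdamped pendulum, and does not depend on the graphs.

**Theorem 1 (Threshold).** Let Assumptions 1–3 hold.

a) If $\alpha<\nu$, then every solution of (2) is bounded and $e\to0$, for all positive gains.

b) If $\alpha>\nu$, take system (4) with any common gain $k_i=k>0$. On a nonempty open set of initial conditions, the states remain bounded, but for every $i$,
$$\liminf_{t\to\infty}\|x_i-s\|\ge1,\qquad|\hat\gamma_i(t)|=\Theta(\sqrt t).$$

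c) If $\alpha<\mu$ and the gains are equal, then $e\to0$ whenever $e(0)$ and $\theta(0)$ are sufficiently small.

*Proof:* See Appendix C.

**Remark 1.** Part a) is what the Lyapunov function of [1] yields once its last step is corrected. Part b) shows that no other proof can improve the threshold. Thus, under our assumptions, [1, Theorem 3] is true for a pair $(P,M)$ if and only if $\nu=\mu$. We make no claim at the boundary $\alpha=\nu$.

**Remark 2.** Unequal gains do not improve the threshold. For any prescribed positive gains, part b) holds after multiplying $G$ by a suitable smooth positive function of $x_3$ (see Appendix C).

### B. The Number of Communication Links

By Remark 1, Problem 2 asks for the least number $\ell(P)$ of links of an admissible $M$ with $\nu(P,M)=\mu$. Call an eigenvalue of $P$ *slow* if it is less than $2\mu$. Eigenvalues are counted with multiplicity.

**Theorem 2 (Link count).**

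a) If a pinned Laplacian $P$ has $q$ slow eigenvalues, then
$$\ell(P)\le q(N-q)+O(N^{3/2}\log N),$$
with an absolute implied constant. The bound is achieved with $Z'=Z$ and a reweighted subgraph of the plant.

b) For each $1\le q\le N-1$, there is a plant with one pinned node, $q$ slow eigenvalues and $\mu>1$, such that every admissible $M$ with fewer than $q(N-q)$ links has $\nu<1$.

Consequently, over all plants on $N$ nodes,
$$\Big\lfloor\frac{N^2}4\Big\rfloor\le\max_P\ell(P)\le\frac{N^2}4+O(N^{3/2}\log N).$$

*Proof:* See Appendix D.

**Remark 3.** Take the plant in part b) with $q=\lfloor N/2\rfloor$, and the nodes (4) with $\alpha=1$ and equal gains. This one network satisfies the eigenvalue condition of [1]. Yet its estimates can diverge on *every* admissible communication graph with fewer than $\lfloor N^2/4\rfloor$ links, whatever the weights. For large $N$, this includes all linear-size spectral sparsifiers of the plant.

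**Remark 4.** These plants have widely spread weights, and $\mu$ is close to $1$. We claim no quadratic lower bound when $\alpha/\mu$ stays away from $1$. It also matters that $P$ is fixed. Additional proportional feedback can restore convergence for a given $\alpha$, because $\nu(P+cM,M)\ge\nu(P,M)+c\lambda_{\min}(M)$ for $c\ge0$.

### C. The Range of Coupling Strengths

Keep the controller fixed and scale the plant coupling:
$$\nu_\sigma=\nu(\sigma L+Z,M),\qquad\sigma>0.$$
The eigenvalue $\mu$ is nondecreasing in $\sigma$, but $\nu_\sigma$ is not. When $\nu_\sigma<0$, Theorem 1 gives divergence even for $f=0$.

**Theorem 3 (Coupling window).** Let Assumption 1 hold.

a) If $Z'$ is not a multiple of $I$, then $\nu_\sigma\to-\infty$ as $\sigma\to\infty$.

b) Let $Z=zD$ and $Z'=z'D$, where $D$ is the diagonal indicator of $p<N$ nodes. If $\nu_{\sigma_1}\ge0$ and $\nu_{\sigma_2}\ge0$, then
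$$\frac{\sigma_2}{\sigma_1}\le\Lambda^2,\qquad\Lambda=\frac{\sqrt N+\sqrt p}{\sqrt N-\sqrt p}.$$

c) The bound in b) is sharp for every $L$ and every pinned set. If $C=L$ and $z'=z$, then $\nu_\sigma>0$ on any given compact subinterval of $(\Lambda^{-1},\Lambda)$ for all sufficiently small $z>0$.

*Proof:* See Appendix E.

**Remark 5.** With uniform pinning gains, suppose convergence must be guaranteed over a range of coupling strengths of ratio $R>1$. Then at least a fraction $(\sqrt R-1)^2/(\sqrt R+1)^2$ of the nodes must know the reference, even with all-to-all communication.

## IV. Numerical Example

The example in [1] has a complete plant graph on $50$ nodes and a path for communication. All link weights are one, and $z_i=z_i'=1$ at the pinned nodes $5,16,26,35,46$.

Let $x$ equal $4$ at the pinned nodes and $5$ elsewhere. Then $Px$ equals $-41$ at the pinned nodes and $5$ elsewhere. Also, $Mx$ equals $2$ at the pinned nodes, $1$ at their ten path neighbors, and $0$ elsewhere. Hence
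$$x^TMPx=-360,\qquad x^TMx=90,\qquad\nu\le-4.$$
On these graphs, system (4) with $f=0$ therefore has divergent estimates, although $\alpha=0<\mu$. This says nothing about the particular Lorenz trajectories simulated in [1].

Two nodes already show the effect of strong coupling. With one pinned node, $z=z'=1$, communication weight $1$ and plant weight $6$,
$$MP+PM=\begin{bmatrix}40&-31\\-31&24\end{bmatrix}$$
has determinant $-1$, so $\nu<0$. With plant weight $1$, we have $\nu=\mu>0$.

## V. Conclusion

For undirected networks with symmetric positive definite inner coupling, guaranteed global convergence of the distributed compensator is governed by the joint quantity (3). For a fixed plant and pinned set, raising it to the plant eigenvalue takes $(1/4+o(1))N^2$ links in the worst case. With uniform pinning of a vanishing fraction of the nodes, the guarantee tolerates only a vanishing relative error in the coupling strength.

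## Appendix A: Proof of Lemma 1

Put $\tau=\sum_j\operatorname{tr}Y_j\le r$, $\pi_j=\operatorname{tr}Y_j/\tau$, and $\tilde Y_j=Y_j\oplus(-Y_j)$. Set $\eta=2\ln(2r)/\varepsilon$ and $\beta=\varepsilon/(2\ln(2J))$. The function
$$\Psi(w)=\eta^{-1}\ln\operatorname{tr}\exp\Big(\eta\sum_j(w_j-1)\tilde Y_j\Big)$$
is convex. Let $w$ minimize
$$\Psi(w)-\beta\sum_j\pi_jw_j\ln(\pi_jw_j)$$
over the compact set defined by $w\ge0$, $w-\mathbf 1\in\mathcal W$ and $\sum_j\pi_jw_j=1$. The entropy of $(\pi_jw_j)_j$ lies in $[0,\ln J]$. Comparison with the feasible point $\mathbf 1$ gives
$$\Big\|\sum_j(w_j-1)Y_j\Big\|\le\Psi(w)\le\frac{\ln(2r)}\eta+\beta\ln J\le\varepsilon.$$

Let $\mathcal T$ be the space of $\xi\in\mathcal W$ supported on $\operatorname{supp}w$ with $\pi^T\xi=0$. Its dimension is at least $|\operatorname{supp}w|-\kappa-1$. Second-order optimality gives
$$\xi^T\nabla^2\Psi\,\xi\ge\beta\sum_{j:\,w_j>0}\pi_j\xi_j^2/w_j\qquad(\xi\in\mathcal T).$$
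Scale row and column $j$ of the Hessian by $\sqrt{w_j/(\beta\pi_j)}$. The resulting positive semidefinite matrix has at least $\dim\mathcal T$ eigenvalues that are at least one. Taking its trace,
$$\dim\mathcal T\le\sum_j\frac{w_j}{\beta\pi_j}\,\partial_j^2\Psi.$$

Let $\rho$ be the exponential in $\Psi$, normalized to trace one. Duhamel's formula and the weighted arithmetic-geometric mean inequality, in an eigenbasis of $\rho$, give
$$\partial_j^2\Psi\le\eta\int_0^1\operatorname{tr}(\rho^t\tilde Y_j\rho^{1-t}\tilde Y_j)\,dt\le\eta\operatorname{tr}(\rho\tilde Y_j^2)\le\eta\tau\pi_j\operatorname{tr}\big(\rho(Y_j\oplus Y_j)\big).$$
Since $\sum_jw_jY_j\preceq2I$, we obtain $\dim\mathcal T\le2\eta r/\beta$, which proves the bound. ∎

## Appendix B: Proof of Lemma 2

Let $t_j$ be the $d$-th largest link weight at node $j$, or zero if $j$ has fewer than $d$ links. With $a_{ij}=0$ for absent links and for $i=j$, define
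$$K_{ij}=\min(a_{ij},t_j),\qquad D_j=\sum_iK_{ij}\ge dt_j,\qquad R_{ij}=K_{ij}/D_j,$$
where $0/0=0$. The entries of $R$ lie in $[0,1/d]$, and its column sums are at most one.

The matrix $S=P+K$ has nonpositive off-diagonal entries and maps the positive eigenvector of $P$ to a positive vector. It is therefore a nonsingular M-matrix, and $S^{-1}$ is entrywise nonnegative [12]. The column sums of $S$ are $z_j+D_j$. Hence
$$T=\operatorname{diag}(D_j)S^{-1}$$
is nonnegative, with column sums at most one.

It follows that $KS^{-1}=RT$ has entries in $[0,1/d]$ and column sums at most one. Its squared Frobenius norm is at most $N/d$, so at most $4N/d$ of its singular values exceed $1/2$. Thus $\|Kx\|\le\|Sx\|/2$ on a subspace $\mathcal X$ of codimension at most $4N/d$, and
$$\|Sx\|\le2\|Px\|\qquad(x\in\mathcal X).\tag{5}$$

Let $\rho_j$ be the $j$-th row sum of $T$, so that $\sum_j\rho_j\le N$. Put a link $\{i,j\}$ in $\mathcal E_0$ if, for either ordering of its endpoints,
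$$a_{ij}>t_j\quad\text{or}\quad\rho_jR_{ij}>1/d.$$
Each condition selects at most $Nd$ links, the second because $\sum_{i,j}\rho_jR_{ij}\le N$. Every other link satisfies $a_{ij}=R_{ij}D_j$ in both orderings.

For $y=Sx$, Cauchy–Schwarz gives $(D_jx_j)^2=(Ty)_j^2\le\rho_j\sum_lT_{jl}y_l^2$. Therefore
$$
\begin{aligned}
\sum_{\{i,j\}\notin\mathcal E_0}a_{ij}^2(x_i-x_j)^2
&\le2\sum_j\ \sum_{i:\{i,j\}\notin\mathcal E_0}R_{ij}^2(D_jx_j)^2\\
&\le\frac2d\sum_{i,j,l}R_{ij}T_{jl}y_l^2\le\frac2d\|Sx\|^2.
\end{aligned}
$$
By (5), the orthogonal projection $\Pi$ onto $P\mathcal X$ has the required property. ∎

## Appendix C: Proof of Theorem 1

### Part a)

Following [1], let
$$V=\tfrac12e^T(M\otimes I_n)e+\sum_i\frac{\|\theta_i\|^2}{2k_i}.$$
The terms containing $G$ cancel in $\dot V$. The terms containing $f$ sum to
$$\sum_{i<j}|c_{ij}|(x_i-x_j)^T(f(x_i)-f(x_j))+\sum_iz_i'e_i^T(f(x_i)-f(s)),$$
which is at most $\alpha e^T(M\otimes H)e$. Diagonalizing $H$ and using (3),
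$$\dot V\le e^T\big((\alpha M-MP)\otimes H\big)e\le-(\nu-\alpha)\,e^T(M\otimes H)e.$$
Solutions are thus bounded and global, $e$ is square integrable, and $\dot e$ is bounded. Barbalat's lemma [13] gives $e\to0$.

### Part b)

We trap the third coordinates at a configuration where $V$ increases. Phase locking of the oscillators then shares this increase among all the estimates.

Write $\hat P=P-\alpha I$. Since $\alpha>\nu$, the open cone $\{x:x^TM\hat Px<0\}$ is nonempty and contains an integer vector. A large multiple of it gives $\xi^*\in(2\pi\mathbb Z)^N$ with
$$c_0:=-\mathbf 1^TM\hat P\mathbf 1-\xi^{*T}M\hat P\xi^*>0.$$

*Coordinates.* Write $x_i=(r_i\cos\varphi_i,\,r_i\sin\varphi_i,\,\xi_i)$ with real-valued phases, and put $\varphi_{ji}=\varphi_j-\varphi_i$. Define
$$
v_i=\theta_i\begin{bmatrix}r_i(r_i^2-1)\\ \sin\xi_i\end{bmatrix},\quad
\beta_i=-\begin{bmatrix}\sum_j\hat P_{ij}r_j\cos\varphi_{ji}\\(\hat P\xi)_i\end{bmatrix},\quad
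y_i=\begin{bmatrix}\sum_jm_{ij}r_j\cos\varphi_{ji}\\(M\xi)_i\end{bmatrix}.
$$
Then $(\dot r_i,\dot\xi_i)^T=\beta_i-v_i$. With $J_i=\operatorname{diag}(3r_i^2-1,\cos\xi_i)$, equations (2) give
$$
\begin{aligned}
\dot\varphi_i&=\theta_i-\sum_j\hat P_{ij}(r_j/r_i)\sin\varphi_{ji},\\
\dot\theta_i&=-k\sum_jm_{ij}r_ir_j\sin\varphi_{ji}+k\,v_i^Ty_i/\theta_i,\\
\dot v_i&=\theta_iJ_i(\beta_i-v_i)+(\dot\theta_i/\theta_i)v_i.
\end{aligned}\tag{6}
$$
Let $\beta^*,y^*$ be the values of $\beta,y$ at $r=\mathbf 1$, $\xi=\xi^*$ and equal phases. Then $\beta^{*T}y^*=c_0$. Let $\omega$ and $\bar\varphi$ be the means of the $\theta_i$ and the $\varphi_i$, and put
$$u=v-\beta^*,\qquad\chi=(\varphi-\bar\varphi\mathbf 1,\ \theta-\omega\mathbf 1)\in\mathbf 1^\perp\times\mathbf 1^\perp.$$

*Estimates.* Suppose that $\|u\|,\|\chi\|\le1$ and that $\omega$ is large. By the inverse function theorem, $v_i/\theta_i$ determines a unique $(r_i,\xi_i)$ near $(1,\xi_i^*)$, at distance $O(1/\omega)$ from it. We work on this branch. There, $\theta_iJ_i\succeq(\omega/2)I$, $\dot\theta=O(1)$, and $\beta-\beta^*$ and $y-y^*$ are $O(\|\chi\|+1/\omega)$. Hence (6) yields
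$$
\begin{aligned}
\dot\chi&=\mathcal A\chi+O(\|\chi\|^2+1/\omega),\qquad\mathcal A=\begin{bmatrix}-L&I\\-kC&0\end{bmatrix},\\
u^T\dot u&\le-\tfrac\omega2\|u\|^2+O\big(\omega\|u\|(\|\chi\|+1/\omega)\big),\\
N\omega\dot\omega&=kc_0+O(\|u\|+\|\chi\|+1/\omega).
\end{aligned}\tag{7}
$$
In the last line, the sine terms cancel because $M$ is symmetric. The implied constants depend only on $P,M,\alpha,k,\xi^*$.

The matrix $\mathcal A$ is Hurwitz on $\mathbf 1^\perp\times\mathbf 1^\perp$, by the classical argument for damped mechanical systems. Indeed, each eigenvalue satisfies
$$\lambda^2+\lambda\,\bar a^TLa+k\,\bar a^TCa=0$$
for some complex unit vector $a\perp\mathbf 1$. Both coefficients are positive by connectivity. Choose $Y\succ0$ with $\mathcal A^TY+Y\mathcal A=-I$ on this space.

*Invariant region.* Consider
$$\|u\|\le\epsilon_1,\qquad\chi^TY\chi\le\epsilon_2^2,\qquad\omega\ge\omega_0.$$
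Choose $\epsilon_1$ small, then $\epsilon_2$ small relative to $\epsilon_1$, and then $\omega_0$ large relative to $1/\epsilon_2$. By (7), $\|u\|$ strictly decreases on the first boundary face, and $\chi^TY\chi$ strictly decreases on the second. Throughout the region,
$$kc_0/2\le N\omega\dot\omega\le2kc_0.$$
The region is therefore forward invariant, and its solutions are global with $\omega=\Theta(\sqrt t)$. Along them, $\theta_i=\omega+O(1)$, $r_i\to1$ and $\xi_i\to\xi_i^*$. The change of coordinates is a local diffeomorphism, so the region has nonempty interior in the original state space. This proves b).

For Remark 2, choose $\xi^*$ with distinct entries, which the open cone permits. Multiply $G$ by a smooth positive function of $x_3$ that equals $k_i^{-1/2}$ near $\xi_i^*$. In the variables $k_i^{-1/2}\theta_i$, the equations are (6) with $k=1$.

### Part c)

Let $\mathcal G=\operatorname{diag}(G(x_i))$ and
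$$U=\tfrac12\|e\|^2+\tfrac1{2k}\theta^T(M^{-1}\otimes I_m)\theta.$$
Then
$$\dot U\le-(\mu-\alpha)\lambda_{\min}(H)\|e\|^2+e^T\big[\mathcal G-(M\otimes I_n)\mathcal G(M^{-1}\otimes I_m)\big]\theta.$$
The bracket vanishes when $\mathcal G=I\otimes G(s)$. By Assumption 3, it is therefore $O(\|e\|)$ for $\|e\|\le1$, uniformly in time. On a sufficiently small sublevel set of $U$, we obtain $\dot U\le-c\|e\|^2$ with $c>0$. Barbalat's lemma completes the proof. ∎

## Appendix D: Proof of Theorem 2

### Part a)

Put $Q=P-\mu I\succeq0$, and let $\phi>0$ span its kernel. Let $\mathcal S$ be the span of the slow eigenvectors. We seek $M=P+E$ with
$$E=\sum_{\{i,j\}}(w_{ij}-1)a_{ij}b_{ij}b_{ij}^T,\qquad w_{ij}\ge0,$$
where the sum runs over plant links. We will arrange that, for all $x,y$,

1. $E\mathcal S\subseteq\mathcal S$;
2. $|x^TEy|\le\|Q^{1/2}x\|\,\|Q^{1/2}y\|$;
3. $\|Ex\|\le\frac12\|Px\|$.

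*These properties imply $\nu=\mu$.* We must show that $x^TMQx\ge0$. By property 1 and symmetry, $M$ and $Q$ preserve both $\mathcal S$ and $\mathcal S^\perp$, so the two spaces can be treated separately. On $\mathcal S$ we have $Q\preceq\mu I$, and property 2 gives
$$|x^TEQx|\le\mu\,x^TQx\le x^TPQx.$$
On $\mathcal S^\perp$ the commuting matrices $P,Q$ satisfy $P/2\preceq Q\preceq P$, and property 3 gives
$$|x^TEQx|\le\tfrac12\|Px\|^2\le x^TPQx.$$

*Construction.* Apply Lemma 2 with $d=\lceil\sqrt N\ln N\rceil$. Add a spanning tree to $\mathcal E_0$ and set $w_{ij}=1$ on $\mathcal E_0$, so that the communication graph is connected. If no other link remains, take $M=P$. Otherwise, impose
$$E\mathcal S\subseteq\mathcal S,\qquad E\phi=0,\qquad EP^{-1}(I-\Pi)=0.\tag{8}$$
These amount to at most $\kappa=q(N-q)+N+4N^2/d$ homogeneous linear equations in $w-\mathbf 1$.

We use the standard ground-state representation. Put
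$$g_{ij}=\sqrt{a_{ij}\phi_i\phi_j}\,(\delta_i/\phi_i-\delta_j/\phi_j).$$
A matrix annihilating $\phi$ is determined by its off-diagonal entries. Thus, under (8),
$$Q=\sum g_{ij}g_{ij}^T,\qquad E=\sum(w_{ij}-1)g_{ij}g_{ij}^T.\tag{9}$$
Write $g_{ij}=Q^{1/2}u_{ij}$ with $u_{ij}\perp\phi$. Then $\sum u_{ij}u_{ij}^T\preceq I$.

For links outside $\mathcal E_0$, also define
$$v_{ij}=\begin{bmatrix}b_{ij}/\sqrt{2N}\\ \sqrt d\,h_{ij}/4\end{bmatrix}.$$
Lemma 2, the bound $\sum b_{ij}b_{ij}^T\preceq NI$, and $(a+b)^2\le2a^2+2b^2$ give $\sum v_{ij}v_{ij}^T\preceq I$.

Apply Lemma 1 to the $3N\times3N$ matrices $u_{ij}u_{ij}^T\oplus v_{ij}v_{ij}^T$ of the links outside $\mathcal E_0$. Use the constraints (8) and $\varepsilon=\sqrt{d/(128N)}\le1$.

Property 1 is imposed by (8), and property 2 follows from (9). The upper right block of $\sum(w_{ij}-1)v_{ij}v_{ij}^T$ is
$$\sqrt{\frac d{32N}}\,EP^{-1}\Pi=\sqrt{\frac d{32N}}\,EP^{-1}.$$
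Its norm is at most $\varepsilon$, which gives property 3. The number of links is at most
$$2Nd+N+\kappa+1+O\Big(\frac{N^2\log^2N}d\Big)=q(N-q)+O(N^{3/2}\log N).$$

### Part b)

*The plant.* Divide the nodes into $r=N-q$ *hubs* and $q$ *outer nodes*. Let $P_0$ be the Laplacian of the unit-weight path on hubs $1,\dots,r$, plus $\delta_1\delta_1^T$.

Choose a positive $r\times q$ matrix $W$ with column sums one, such that the entries of its first $r-1$ rows are algebraically independent over $\mathbb Q$. Almost every choice has this property. For small $\eta>0$, put
$$\Delta=\operatorname{diag}(\eta,\eta^2,\dots,\eta^q),\qquad\tau=\eta^{q+1},\qquad W_\eta=W(I+\Delta),$$
$$P=\begin{bmatrix}P_0/\tau+\operatorname{diag}(W_\eta\mathbf 1)&-W_\eta\\-W_\eta^T&I+\Delta\end{bmatrix}.$$
This is a pinned Laplacian, pinned only at hub $1$. We have
$$P-I=\begin{bmatrix}P_1/\tau&-W_\eta\\-W_\eta^T&\Delta\end{bmatrix},\qquad P_1=P_0+O(\tau).$$
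Its Schur complement
$$S=\Delta-\tau W_\eta^TP_1^{-1}W_\eta=\Delta+O(\eta^{q+1})$$
is positive definite for small $\eta$, so $\mu>1$. By the min-max principle, $q$ eigenvalues of $P$ are at most $1+\eta$, and the other $r$ are at least $\lambda_{\min}(P_0)/\tau$. Exactly $q$ are therefore slow.

We claim that every sufficiently small $\eta$ works. If not, then along a sequence $\eta\to0$ there are admissible matrices $M$ with fewer than $rq$ links and
$$x^TM(P-I)x\ge0\quad\text{for all }x.\tag{10}$$
Write
$$M=\begin{bmatrix}M_1/\tau&-X\\-X^T&M_2\end{bmatrix},$$
and rescale $M$ so that $\|M_1\|+\|X\|+\|M_2\|=1$. Pass to a subsequence on which these blocks converge to $\bar M_1,\bar X,\bar M_2$, not all zero. The row sums of $M$ give
$$\bar M_1\mathbf 1=\zeta\delta_1\quad(\zeta\ge0),\qquad\bar M_2\mathbf 1=\bar X^T\mathbf 1.\tag{11}$$
In particular, $\bar M_1$ is the Laplacian of a possibly disconnected graph plus $\zeta\delta_1\delta_1^T$.

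For $x=(\tau u,v)$, inequality (10) reads
$$(M_1u-Xv)^T(P_1u-W_\eta v)+(M_2v-\tau X^Tu)^T(\Delta v-\tau W_\eta^Tu)\ge0.\tag{12}$$

*Step 1: a relation between $\bar X$ and $W$.* For fixed $u,v$, the limit of (12) is
$$(\bar M_1u-\bar Xv)^T(P_0u-Wv)\ge0.$$
Substitute $u=P_0^{-1}(Wv+g)$. For each $g$, the result is affine in $v$ and nonnegative, so its linear part vanishes. Together with the case $v=0$, this gives
$$\bar X=\bar M_1P_0^{-1}W,\qquad\bar M_1P_0+P_0\bar M_1\succeq0.\tag{13}$$

*Step 2: links between outer nodes vanish in the limit.* In (12), take $v=\delta_j+t\delta_l$ with $j<l$, and $u=P_1^{-1}W_\eta v$. This leaves
$$(M_2v-\tau X^Tu)^TSv\ge0.$$
Since $\eta^{-j}Sv\to\delta_j$, we get $(\bar M_2)_{jj}+t(\bar M_2)_{jl}\ge0$ for all real $t$. Thus $\bar M_2$ is diagonal. If $\bar M_1$ were zero, (13) and (11) would force $\bar X=0$ and $\bar M_2=0$. Hence $\bar M_1\ne0$.

*Step 3: $\bar M_1$ is invertible.* If $\bar M_1u=0$, the semidefinite form in (13) vanishes at $u$. Its matrix then annihilates $u$, so $\bar M_1P_0u=0$. Thus $\ker\bar M_1$ is invariant under $P_0$, and hence under its spectral projections.

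If this kernel were nonzero, it would contain the indicator of a connected component. Projecting that vector shows that it would contain the positive lowest eigenvector $\psi$ of $P_0$. Summing the last $r-j$ eigenvector equations gives
$$\psi_{j+1}-\psi_j=\lambda_{\min}(P_0)\sum_{i>j}\psi_i>0.$$
The entries of $\psi$ are therefore distinct and positive. Then $\psi^T\bar M_1\psi=0$ forces $\zeta$ and every link weight of $\bar M_1$ to vanish, contrary to Step 2.

*Step 4: counting parameters.* By Step 3 and (11), $\zeta>0$. Rescale the limits so that $\zeta=1$. Since $P_0\mathbf 1=\delta_1$, equations (11) and (13) give
$$\mathbf 1^T\bar X=\delta_1^TP_0^{-1}W=\mathbf 1^TW=\mathbf 1^T.$$
The matrices $\bar M_1$ and $\bar X$ together have fewer than $rq$ nonzero link weights, because a limit cannot have more links than every term of the sequence. In each of the $q$ columns of $\bar X$, one nonzero weight is determined by the others. The diagonal of $\bar M_1$ is determined by (11).

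All entries of $\bar M_1$ and $\bar X$ thus lie in a field generated over $\mathbb Q$ by fewer than $(r-1)q$ numbers. This field contains the entries of $W=P_0\bar M_1^{-1}\bar X$, of which $(r-1)q$ are algebraically independent. That is impossible. For $r=1$, the $q$ nonzero columns already contradict the link count. ∎

## Appendix E: Proof of Theorem 3

a) The symmetric matrix $ML+LM$ has zero quadratic form at $\mathbf 1$. However, it maps $\mathbf 1$ to $LZ'\mathbf 1\ne0$, so it is not positive semidefinite. Choose $x$ with $x^TMLx<0$, insert it in (3), and let $\sigma\to\infty$.

b) Put $\chi=D\mathbf 1$ and $u=M^{-1}\mathbf 1$. Since $M\mathbf 1=z'\chi$, we have $z'\chi^Tu=N$. For $x=u+(t/z')\mathbf 1$, we have $Mx=\mathbf 1+t\chi$, and
$$x^TM(\sigma L+zD)x=\frac z{z'}\Big(pt^2+(N+p-\sigma b)t+N\Big),\qquad b=-\frac{z'}z\chi^TLu.$$
If $\nu_\sigma\ge0$, this quadratic is nonnegative for every real $t$. Its discriminant gives
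$$(\sqrt N-\sqrt p)^2\le\sigma b\le(\sqrt N+\sqrt p)^2.$$
The claim follows because $b$ does not depend on $\sigma$.

c) Now $M=L+zD$. As $z\to0$, its lowest eigenvalue is $zp/N+O(z^2)$, with unit eigenvector tending to $\mathbf 1/\sqrt N$. The other eigenvalues stay away from zero. Hence $zM^{-1}\to\mathbf 1\mathbf 1^T/p$, and
$$(\sigma L+zD)M^{-1}=\sigma I+(1-\sigma)zDM^{-1}\ \longrightarrow\ \sigma I+(1-\sigma)\chi\mathbf 1^T/p,$$
uniformly for bounded $\sigma$. The eigenvalues of the symmetric part of this limit are among
$$\sigma,\qquad\sigma+\tfrac12(1-\sigma)\big(1\pm\sqrt{N/p}\big).$$
They are all positive when $\Lambda^{-1}<\sigma<\Lambda$. Substituting $y=Mx$ in (3) completes the proof. ∎
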